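# The cost of unlikely observations in Monte-Carlo filtering of Lipschitz diffusions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**1)** Consider a signal $X$ in $\mathbb R^d$ and an observation process $Y$ in $\mathbb R^q$, given by

$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad dY_t=h(X_t)dt+\sigma dW'_t,\qquad X_0=0,\quad Y_0=0. \tag{1.1}$$

Here $W$ and $W'$ are independent Wiener processes, $\sigma$ is invertible, and $b$ may degenerate. Having observed $(Y_1,\dots,Y_N)=y=(y_1,\dots,y_N)$, we want to compute

$$\pi_Nf=E\big(f(X_N)\mid Y_1=y_1,\dots,Y_N=y_N\big).$$

This is Case B of Del Moral, Jacod and Protter [6], with a deterministic starting point. For bounded Lipschitz $a,b,h,f$, their particle algorithm has a mean error of at most $B_Nr^{-1/4}$ after $r$ simulations. The constant $B_N$ depends on $y$ through a lower bound $\varepsilon$ for the density $\varepsilon(y)$ of the observations. Its explicit value in their Theorem 4.1 is of order $(C^N/\varepsilon)^N$.

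We ask how small this constant can be made by any method. We find its logarithm up to a bounded factor, jointly in $\varepsilon$, $N$ and $d\ge3$, for $\varepsilon\le e^{-CN}$. When $N$ and $d\geq 3$ are fixed, the power of $1/\varepsilon$ can be replaced by $\exp\big(C(\log 1/\varepsilon)^{1/4}\big)$, and the exponent $1/4$ cannot be lowered.

**2)** We fix $q$, $\sigma$ and a number $\Lambda\ge2$. Vectors carry the Euclidean norm and matrices the Hilbert–Schmidt norm. A *model* is a quadruple $(a,b,h,f)$ which satisfies:

**(H)** The functions $a,b,h$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. The function $f$ is bounded by $1$ and is $1$-Lipschitz.

Counting only simulated variables, as in [6], cannot give a lower bound, since a deterministic quadrature uses none. We therefore count evaluations. An *algorithm of cost $r$* knows $y$ and chooses at most $r$ points $x$, one after another, receiving $(a(x),b(x),h(x),f(x))$ each time. It then returns a number $\hat\Pi^rf$. The points and the output are measurable functions of the earlier answers and of an auxiliary random variable. For the algorithm of [6] the two counts are proportional.

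Put $y_0=0$ and $\|y\|=\sum_{j=1}^N|y_j-y_{j-1}|$. Let $r^*(d,N,R)$ be the least cost of an algorithm such that $E|\hat\Pi^rf-\pi_Nf|\le1/6$ for all models and all $y$ with $\|y\|\le R$. Set

$$\Phi=\min\big(R,\ d\sqrt{NR}\big). \tag{1.2}$$

Our results are the following. The constants $c,C>0$ depend only on $q,\sigma,\Lambda$.

**Upper bound** (Theorem 3.1). For $R\ge N$ and $r\ge2$, a particle algorithm using at most $r$ evaluations and $r$ simulated variables satisfies, for all models and all $\|y\|\le R$,

$$E|\hat\Pi^rf-\pi_Nf|\le e^{C\Phi}\,\frac{\log r}{\sqrt r}.$$

**Lower bound** (Theorem 4.1). For $d\ge3$ and $R\ge CN$ we have $r^*\ge e^{c\Phi}$, even if the signal can be simulated exactly at unit cost. Thus $\log r^*$ is of order $\Phi$. If the constraint $\|y\|\le R$ is replaced by $\varepsilon(y)\ge e^{-L}$, with $L\ge CN$, the same two results hold (Corollary 4.2) with $\Phi$ replaced by

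$$\Phi'=\min\big(N^{1/2}L^{1/2},\ d\,N^{3/4}L^{1/4}\big). \tag{1.3}$$

**The constant in the exponent** (Theorem 5.2). Let $\gamma$ be the largest eigenvalue of $(\sigma\sigma^*)^{-1}$, and let $\kappa=2\Lambda^{3/2}\gamma^{1/2}$. For fixed $d\ge3$ and $N\ge7$, every limit point of $R^{-1/2}\log r^*$ as $R\to\infty$ lies between $\kappa(d-2)\sqrt{N-6}$ and $\kappa d\sqrt N$.

**A fixed model** (Theorem 5.3). For fixed $d$ and $N$, one algorithm handles each model with $e^{o(\sqrt R)}$ evaluations, the $o(\cdot)$ depending on the model. No single function $o(\sqrt R)$ works for all models, even for smooth ones with $d=3$ and $N=q=1$.

The upper bounds in the last two results count evaluations only, and do not limit the other computations.

**3)** The rate $r^{-1/2}\log r$ is that of the multilevel method of Giles [8]; the new part of the upper bound is the constant. Multilevel particle filters were introduced in [11], for elliptic signals and likelihoods bounded above and below. The constant $e^{CR}$ comes from plain importance sampling, whose sample size is studied in [4], and it is the best earlier bound we know under (H). Splitting and intermediate weighting can do much better on rare events, but they need a good guiding function [5], [7].

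Our algorithm needs no such function. It resamples separately in each cell of a grid, which is the weighted ensemble method of Huber and Kim [10], analysed by Aristoff [1]. Our variance computation is in the spirit of [1] and [3], and we run a single particle system for both the fine and the coarse path, as in [12]. What we add is that cells of diameter $e^{-C\sqrt{NR}}$ suffice for every model, and that no method does essentially better.

Lower bounds in terms of evaluations of the coefficients are known for unconditional expectations [13], [14], and for exact sampling of diffusions and bridges [2]. We know of none in terms of the size or the likelihood of an observation. From [9] and [13] we borrow the idea of a clock coordinate that first creates a small perturbation and then amplifies it. In those papers the amplification comes from coefficients that are not globally Lipschitz. Here it comes from the conditioning.

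**4)** Section 2 contains preliminary estimates. The upper and lower bounds are proved in Sections 3 and 4, and the last two results in Section 5. Section 6 shows that the algorithm of [6] needs $e^{cR}$ simulations already in dimension 3, and discusses our restrictions.

## 2 Preliminaries

Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $q,\sigma,\Lambda$ and may vary between occurrences. We write $\|\cdot\|_p$ for the norm in $L^p(P)$.

**2-1)** Let $\varphi$ be the density of $\mathcal N(0,\sigma\sigma^*)$ and let $I_j=\int_{j-1}^jh(X_t)dt$. Then

$$\varepsilon(y)=E\prod_{j=1}^N\varphi(y_j-y_{j-1}-I_j).$$

Since $|I_j|\le\Lambda$, it follows that

$$c\sum_j|y_j-y_{j-1}|^2-CN\le\log\frac1{\varepsilon(y)}\le C\sum_j|y_j-y_{j-1}|^2+CN. \tag{2.1}$$

Put $\lambda(t)=(\sigma\sigma^*)^{-1}(y_j-y_{j-1})$ for $t\in[j-1,j)$, and

$$S_t=\int_0^t\lambda(s)\cdot h(X_s)ds,\qquad Q=\frac12\sum_j|\sigma^{-1}I_j|^2,\qquad \ell=e^{S_N-Q}.$$

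The version of the filter that we use is given by Bayes' formula, $\pi_Nf=E(f(X_N)\ell)/E(\ell)$. If $\|y\|\le R$, then with $C_1=\gamma\Lambda$ we have

$$|S_t-S_s|\le C_1R\quad(0\le s\le t\le N),\qquad 0\le Q\le CN. \tag{2.2}$$

Suppose that $z_f$ and $z_1$ estimate the numerator and the denominator. Our output will always be the projection of $z_f/z_1$ on $[-1,1]$, or $0$ if $z_1\le0$. Distinguishing whether or not $z_1\ge E(\ell)/2$, we see that its error is at most

$$\frac4{E(\ell)}\Big(|z_f-E(f(X_N)\ell)|+|z_1-E(\ell)|\Big). \tag{2.3}$$

**2-2)** We need the usual moment estimates, with their dependence on $p$.

**Lemma 2.1** *Let $p\ge2$ and $dU_t=\alpha_tdt+\beta_tdW_t$, where $U_0$ is deterministic and $\alpha,\beta$ are bounded and progressively measurable.*

*a) If $|\alpha|,|\beta|\le\Lambda$, then $\|U_t-U_s\|_p\le\Lambda\big(t-s+\sqrt{p(t-s)}\big)$ for $s\le t$. In particular, $|U_t-U_s|$ exceeds $e$ times this bound with probability at most $e^{-p}$.*

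*b) If $\eta\ge0$ and $\|\alpha_t\|_p,\|\beta_t\|_p\le\Lambda(\eta+\sup_{s\le t}\|U_s\|_p)$ for all $t$, then*

$$\|U_t\|_p\le\max(|U_0|,p\eta)\,\exp\Big(\Big(2\Lambda+\frac{p+1}2\Lambda^2\Big)t\Big).$$

**Proof.** By Itô's formula and Hölder's inequality, for almost all $t$,

$$\frac d{dt}\|U_t\|_p^p\le p\|U_t\|_p^{p-1}\|\alpha_t\|_p+\frac{p(p-1)}2\|U_t\|_p^{p-2}\|\beta_t\|_p^2.$$

Applied to the martingale part of $U_t-U_s$, this bounds its squared $L^p$ norm by $(p-1)\Lambda^2(t-s)$. Together with Markov's inequality, this gives a).

For b), put $z(t)=\max(p\eta,\sup_{s\le t}\|U_s\|_p)$. Both $\|\alpha_t\|_p$ and $\|\beta_t\|_p$ are at most $\Lambda(1+1/p)z(t)$. Since $(p-1)(1+1/p)^2\le p+1$, we obtain

$$z(t)^p\le z(0)^p+p\Big(2\Lambda+\frac{p+1}2\Lambda^2\Big)\int_0^tz(s)^pds,$$

and Gronwall's lemma applies. $\square$

**2-3)** For an integer $m\ge1$ put $\underline t=\lfloor mt\rfloor/m$. The Euler scheme is

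$$dX^m_t=a(X^m_{\underline t})dt+b(X^m_{\underline t})dW_t.$$

Write $X^{m,x}$ for the scheme started from $x$ at a given grid time. For $p\ge2$ and $t\le N$ we have

$$\|X^{m,x}_t-X^{m,x'}_t\|_p\le e^{CNp}|x-x'|,\qquad \|X_t-X^m_{\underline t}\|_p\le\frac{e^{CNp}}{\sqrt m}. \tag{2.4}$$

The first bound is Lemma 2.1 b) with $\eta=0$. For the second, apply it to $X-X^m$ with $\eta=2\Lambda\sqrt{p/m}$, which bounds $\|X^m_t-X^m_{\underline t}\|_p$ by a).

Define $S^m$ and $Q^m$ by replacing $h(X_t)$ with $h(X^m_{\underline t})$. They also satisfy (2.2). Put

$$F_m=f(X^m_N)e^{S^m_N-Q^m},\qquad \Delta_m=|X^m_N-X_N|+|S^m_N-S_N|+|Q^m-Q|,$$

and let $m=\infty$ refer to the exact solution. If $\|y\|\le R$ and $R\ge N$, then (2.4), Minkowski's inequality and the mean value theorem give

$$\|\Delta_m\|_p\le\frac{CRe^{CNp}}{\sqrt m},\qquad |F_m-F_{m'}|\le(\Delta_m+\Delta_{m'})\,e^{\max(S_N^m,S_N^{m'})}. \tag{2.5}$$

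## 3 The upper bound

Let $R\ge N$ and $\|y\|\le R$. Throughout this section,

$$A=\sqrt{NR},\qquad p=\frac{2A}N,\qquad \delta=e^{-\theta A},\qquad m_0=\lceil\delta^{-4}\rceil,\qquad M=Nm_0,\qquad t_i=\frac i{m_0},$$

where $\theta\ge1$ is a large constant depending only on $q,\sigma,\Lambda$. Note that $N\le A\le R\le A^2$, that $p\ge2$, and that $pA=2R$.

Partition $\mathbb R^d$ into cubes of diameter $\delta$. The *cells* are those cubes which meet the ball $B=\{|x|\le1/\delta\}$. The unit ball has volume at most $(C/\sqrt d)^d$, so there are at most $(C/\delta^2)^d$ cells.

Fix a multiple $m$ of $m_0$ and an integer $n$. A *path of length $i$* is a sequence of Wiener increments with stepsize $1/m$, up to time $t_i$. It determines $X^m$ and $S^m$ on the grid up to that time. Put

$$g_i=\exp\big(S^m_{t_{i+1}}-S^m_{t_i}\big)\,1\big\{X^m_{t_{i+1}}\in B,\ |X^m_{t_{i+1}}-X^m_{t_i}|\le\delta\big\},$$

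and let $\Omega_m$ be the event that $g_0,\dots,g_{M-1}$ are all positive. We construct random measures $\Psi_i$ on the paths of length $i$.

- **Step 0:** $\Psi_0$ is the unit mass at the empty path.

- **Step $i+1$:** For each cell $\mathcal C$, let $V_{\mathcal C}=\Psi_i(X^m_{t_i}\in\mathcal C)$. If $V_{\mathcal C}>0$, draw $n$ paths from the restriction of $\Psi_i/V_{\mathcal C}$ to $\{X^m_{t_i}\in\mathcal C\}$. Extend each of them to time $t_{i+1}$ with new Wiener increments, and give it the mass $V_{\mathcal C}g_i/n$. All draws are independent given $\Psi_i$. The sum of these point masses over all cells is $\Psi_{i+1}$.

- **Output:** Draw $n$ further independent paths $\omega_1,\dots,\omega_n$ of length $M$ from the Wiener law. For a bounded function $H$ of the path, put

$$\mathcal E^{m,n}(H)=\Psi_M\big(He^{-S^m_N}\big)+\frac1n\sum_{j=1}^n(H1_{\Omega_m^c})(\omega_j). \tag{3.1}$$

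Given an integer $J\ge0$, we run this procedure independently for $k=0,\dots,J$, with

$$m_k=2^km_0,\qquad n_k=60M2^{J-k},\qquad H_0=F_{m_0},\qquad H_k=F_{m_k}-F_{m_{k-1}}.$$

The two terms of $H_k$ are computed from the same increments. We set $z_f=\sum_k\mathcal E^{m_k,n_k}(H_k)$, define $z_1$ in the same way with $f=1$, and form the ratio as in 2-1.

**Theorem 3.1** *Let $d,N\ge1$, $R\ge N$ and $r\ge2$. There is an algorithm, using at most $r$ evaluations and $r$ simulated variables, such that under (H) and for $\|y\|\le R$,*

$$E|\hat\Pi^rf-\pi_Nf|\le e^{C\Phi}\frac{\log r}{\sqrt r}. \tag{3.2}$$

*When $dA\le R$ it is the procedure above. Otherwise it is the multilevel estimate without resampling.*

**Remark:** As in [6], a Gaussian vector or a resampled index counts as one variable. A particle need only store its two Euler positions and the running integrals. Apart from the Euler steps, the work consists of sorting the particles by cell and resampling them.

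**Proof.** In parts 1) to 4) the constants $C$ do not depend on $\theta$.

**1)** If $\theta$ is large, then

$$|S^m_{t_{i+1}}-S^m_{t_i}|\le C_1R/m_0\le1. \tag{3.3}$$

Since $N\le\log(1/\delta)$, we also have $e\Lambda(\delta^4+\delta^{3/2})\le\delta$ and $e\Lambda(N+\sqrt{N/\delta})\le1/\delta$.

Apply Lemma 2.1 a) with the exponent $1/\delta$. From any starting point, the displacement over $[t_i,t_{i+1}]$ exceeds $\delta$ with probability at most $e^{-1/\delta}\le1/2$. Likewise $P(X^m_{t_i}\notin B)\le e^{-1/\delta}$. As $1/\delta\ge\theta^2R/2$ and $\log(2M)\le(4\theta+2)R$, for large $\theta$ we get

$$P(\Omega_m^c)\le2Me^{-1/\delta}\le e^{-8C_1R}. \tag{3.4}$$

**2)** The main point is that the functions

$$u_i(x)=E\big(\exp(S^m_N-S^m_{t_i})\mid X^m_{t_i}=x\big)$$

vary by a bounded factor at the scale of a cell.

Let $|x-x'|\le3\delta$. Let $\Sigma$ and $\Sigma'$ be the values of $S^m_N-S^m_{t_i}$ for the schemes started from $x$ and $x'$ with the same noise. By (2.4),

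$$\|\Sigma-\Sigma'\|_p\le CRe^{CNp}\delta\le e^{(C-\theta)A}.$$

Since $pA=2R$, for large $\theta$ this gives $P(|\Sigma-\Sigma'|>1)\le e^{2(C-\theta)R}\le e^{-2C_1R}$. By (2.2) we have $\Sigma\le C_1R$ and $u_i\ge e^{-C_1R}$. Hence

$$u_i(x)\le e\,u_i(x')+e^{-C_1R}\le4u_i(x'). \tag{3.5}$$

Now consider a path with $X^m_{t_i}\in\mathcal C$ and $g_i>0$, and any point $x\in\mathcal C$. With probability at least $1/2$, a new scheme started from $x$ at time $t_i$ arrives at time $t_{i+1}$ within $3\delta$ of the point $X^m_{t_{i+1}}$. By (3.3) and (3.5), $u_i(x)\ge u_{i+1}(X^m_{t_{i+1}})/(8e)$. Since $g_i\le e$ and $8e^2<60$, we conclude that

$$g_i\,u_{i+1}(X^m_{t_{i+1}})\le60\inf_{\mathcal C}u_i\qquad\text{whenever }X^m_{t_i}\in\mathcal C. \tag{3.6}$$

**3)** Next we bound the variance of $\Psi_M$. We regard $u_i$ as the function $u_i(X^m_{t_i})$ of the path, so that $u_0=E(e^{S^m_N})$. For a function $G$ of paths of length $i+1$, let $T_iG$ be the conditional expectation of $g_iG$ given the path up to $t_i$. Put $\Gamma_i(G)=E(g_0\cdots g_{i-1}G)$. Then

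$$T_iu_{i+1}\le u_i,\qquad \Gamma_i(T_iG)=\Gamma_{i+1}(G).$$

Given the first $i$ steps, $\Psi_{i+1}(G)$ has mean $\Psi_i(T_iG)$. Hence $E\Psi_i(G)=\Gamma_i(G)$, and (3.1) is an unbiased estimate of $E(H)$.

Let $G,G'$ be bounded functions which are either equal or both nonnegative. Suppose that $GG'\le u_{i+1}\bar G$ for some $\bar G\ge0$. By conditional independence, the conditional covariance of $\Psi_{i+1}(G)$ and $\Psi_{i+1}(G')$ is at most

$$\sum_{\mathcal C}\frac{V_{\mathcal C}}n\,\Psi_i\big(1_{\mathcal C}(X^m_{t_i})\,T_i(g_iGG')\big)\le\frac{60}n\,\Psi_i(u_i)\,\Psi_i(T_i\bar G). \tag{3.7}$$

Here we used (3.6) and the inequality $V_{\mathcal C}\inf_{\mathcal C}u_i\le\Psi_i(u_i)$.

First take $G'=u_{i+1}$ and $\bar G=G\ge0$. Adding the product of the conditional means to (3.7), we obtain by induction

$$E\big(\Psi_i(u_i)\Psi_i(G)\big)\le(1+60/n)^i\,u_0\,\Gamma_i(G)\qquad\text{for bounded }G\ge0. \tag{3.8}$$

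Next, for a bounded function $G$ of paths of length $M$, put

$$G_i=T_i\cdots T_{M-1}G,\qquad \bar G_i=T_i\cdots T_{M-1}(G^2).$$

Then $\Psi_i(G_i)$ is a martingale, and $G_i^2\le u_i\bar G_i$ by the Cauchy–Schwarz inequality. By (3.7) and (3.8), its increment from $i$ to $i+1$ has variance at most $(60/n)(1+60/n)^iu_0\Gamma_M(G^2)$. We sum over $i$ and take $G=He^{-S^m_N}$. For $n\ge60M$ this yields

$$\operatorname{Var}\mathcal E^{m,n}(H)\le\frac{120M}n\,E\big(e^{S^m_N}\big)\,E\big(H^2e^{-S^m_N}\big)+\frac1nE\big(H^21_{\Omega_m^c}\big). \tag{3.9}$$

**4)** We now estimate the right side of (3.9). Put $Z=E(e^{S_N})$, so that $Z\ge e^{-C_1R}$. Let $m_0\le m\le m'\le\infty$ and $\Delta=\Delta_m+\Delta_{m'}$. By (2.5), for large $\theta$,

$$\|\Delta\|_{2p}\le\frac{e^{CA}}{\sqrt m},\qquad P(\Delta>1)\le(e^{CA}\delta^2)^p\le e^{-8C_1R}. \tag{3.10}$$

As in (3.5), it follows that $E(e^{S^m_N})\le4Z$. Hölder's inequality gives

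$$E(\Delta^2e^{S_N})\le\|\Delta\|_{2p}^2\,e^{C_1R/p}Z^{1-1/p}\le\|\Delta\|_{2p}^2\,e^{C_1A}Z.$$

By (2.5),

$$(F_{m'}-F_m)^2e^{-S^{m'}_N}\le e^3\Delta^2e^{S_N}+e^{3C_1R}\Delta^21_{\{\Delta>1\}}.$$

By the Cauchy–Schwarz inequality and (3.10), the last term has mean at most $Z\|\Delta\|_4^2$. Since $2p\ge4$, we obtain

$$E\big((F_{m'}-F_m)^2e^{-S^{m'}_N}\big)\le\frac{e^{CA}Z}m. \tag{3.11}$$

When $m'$ is a multiple of $m_0$, (2.5) and (3.4) give similarly

$$E\big((F_{m'}-F_m)^21_{\Omega_{m'}^c}\big)\le e^{2C_1R}\|\Delta\|_4^2\,e^{-4C_1R}\le\frac{e^{CA}Z^2}m. \tag{3.12}$$

For the level $k=0$ we have directly $E(H_0^2e^{-S^{m_0}_N})\le4Z$ and $E(H_0^21_{\Omega_{m_0}^c})\le Z^2$.

**5)** We now fix $\theta$. By (3.9), (3.11) and (3.12), each level has variance at most $e^{CA}Z^22^{-J}$. By (3.11) with $m'=\infty$ and the Cauchy–Schwarz inequality, the squared bias of $z_f$ obeys the same bound. All this also holds for $z_1$.

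Since $E(\ell)\ge e^{-CN}Z$, (2.3) shows that the mean error is at most

$$e^{CA}\big((J+1)2^{-J}\big)^{1/2}.$$

Level $k$ uses at most $(C/\delta^2)^d\,n_kNm_k$ evaluations and simulated variables. The total is therefore at most $e^{CdA}(J+1)2^J$. Choosing the largest $J$ for which this is at most $r$ gives a mean error of at most $e^{CdA}r^{-1/2}\log r$. If there is no such $J$, the output $0$ satisfies this bound.

**6)** It remains to obtain the constant $e^{CR}$. Take $m_k=2^k$, and estimate $E(H_k)$ by the mean of $2^{J-k}$ independent copies. By (2.5) with exponent $2$, the variance of each level and the squared bias are at most $e^{CR}2^{-J}$. The cost is at most $CN(J+1)2^J$, and $E(\ell)\ge e^{-CR}$. We conclude as in 5). $\square$

## 4 The lower bound

We hide a very small drift in one of many cubes. Under the law of the signal it has almost no effect, but the observations force the signal to visit that cube and to amplify the drift.

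Let $1\le k\le d-2$ and $1/2<T<N$. The state is $(\tau,\xi,w)\in\mathbb R\times\mathbb R^k\times\mathbb R$, and any remaining coordinates stay at $0$. Let $\psi_1,\psi_2,\psi_3$ be smooth nonzero functions with values in $[0,1]$ and $|\psi_i'|\le1$. They are supported in $(0,1/4)$, $(1/4,1/2)$ and $(1/2,T)$ respectively, and the first two are fixed once and for all.

For a $1$-Lipschitz function $\nu:\mathbb R^k\to[-1/2,1/2]$, consider

$$d\tau=dt,\qquad d\xi=k^{-1/2}\psi_1(\tau)dW^1,\qquad dw=\psi_2(\tau)\nu(\xi)dt+\Lambda\psi_3(\tau)\sin w\,dW^2, \tag{4.1}$$

where $W^1$ and $W^2$ are disjoint blocks of coordinates of $W$. These coefficients satisfy (H), because $\Lambda\ge2$ and $\psi_3'^2\sin^2w+\psi_3^2\cos^2w\le1$.

The coordinate $\xi$ is constant after time $1/4$. Its value, still denoted by $\xi$, has the law $\mathcal N(0,v_1I_k/k)$, where $I_k$ is here the identity matrix and $v_1=\int\psi_1^2$. The coordinate $w$ is constant after time $T$. If $\nu(\xi)=0$, then $w\equiv0$. Otherwise, by uniqueness, after time $1/2$ it has the sign of $\nu(\xi)$ and satisfies $0<|w|<\pi$.

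In the latter case $U=\log\tan(|w|/2)$ satisfies

$$dU=\Lambda\psi_3\,dW^2-\tfrac12\Lambda^2\psi_3^2\cos w\,dt,\qquad U_{1/2}\ge\log|\nu(\xi)|-C.$$

Put $v=\Lambda^2\int\psi_3^2$. Then $U_T\ge U_{1/2}-v/2+\sqrt v\,G$, where $G$ is standard normal and independent of $\xi$. Moreover $U_T\ge3$ implies $|w_T|\ge3$. Since $P(G\ge x)\ge ce^{-(x+1)^2/2}$ for $x\ge0$, we get

$$P(|w_T|\ge3\mid\xi)\ge c\exp\Big(-\frac1{2v}\Big(\log\frac1{|\nu(\xi)|}+C+\frac v2+\sqrt v\Big)^2\Big). \tag{4.2}$$

**Theorem 4.1** *There are constants $c,C_0$ such that $r^*(d,N,R)\ge e^{c\Phi}$ for all $d\ge3$, $N\ge1$ and $R\ge C_0N$. This remains true if, in place of any evaluation, the algorithm may ask for an exact sample of the path of $(X,\int h(X)dt)$ from a starting point of its choice.*

**Proof.** **1)** Let $\mathbf e$ be a unit eigenvector of $(\sigma\sigma^*)^{-1}$ for the eigenvalue $\gamma$. We complete (4.1) with

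$$h=\Lambda\big(-1+\min((\tau-T)^+,(w-1)^+,2)\big)\mathbf e,\qquad f=\min(w^+,1). \tag{4.3}$$

These functions satisfy (H).

Divide $[0,k^{-1/2}]^k$ into $K^k$ equal cubes, with interiors $\mathcal C_1,\dots,\mathcal C_{K^k}$. Model $0$ has $\nu=0$, and model $i\ge1$ has $\nu(\xi)=\operatorname{dist}(\xi,\mathcal C_i^c)$. In model $0$ we have $\pi_Nf=0$ for every $y$.

In model $i\geq 1$, consider the cube concentric with $\mathcal C_i$ and of half its side. On this cube $\nu\ge1/(4K\sqrt k)$. The density of $\xi$ there is at least $(c\sqrt k)^k$, so $\xi$ belongs to it with probability at least $(c/K)^k$. By (4.2), the probability $P_i=P(w_T\ge3)$ satisfies

$$\log\frac1{P_i}\le k\log K+Ck+\frac1{2v}\Big(\log(K\sqrt k)+C+\frac v2+\sqrt v\Big)^2. \tag{4.4}$$

**2)** Take $y_j-y_{j-1}=\rho_j\mathbf e$, with $\rho_j\ge0$ and $\sum\rho_j=R$. Write $I_j=(\zeta_j-\Lambda)\mathbf e$, so that $0\le\zeta_j\le2\Lambda$. The likelihood is proportional to

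$$\exp\Big(\gamma\sum_j\big((\rho_j+\Lambda)\zeta_j-\zeta_j^2/2\big)\Big).$$

This equals $1$ on $\{w_T\le1\}$. On $\{w_T\ge3\}$ it is at least $e^\Theta$, where

$$\Theta=\gamma\Lambda\sum_j\rho_j\int_{j-1}^j\min((t-T)^+,2)dt.$$

The conditional probability of $\{w_T\le1\}$ given $y$ is therefore at most $e^{-\Theta}/P_i$. Thus $\pi_Nf\ge3/4$ in every model $i\ge1$ as soon as

$$\log(4/P_i)\le\Theta\quad\text{for all }i\ge1. \tag{4.5}$$

**3)** We show that (4.5) implies

$$r^*(d,N,R)>K^k/2. \tag{4.6}$$

This is the classical averaging argument of Bakhvalov (see [13, Section 3]).

Run an algorithm of cost $r\le K^k/2$ on model $0$. An evaluation *touches* $\mathcal C_i$ if its $\xi$-coordinate lies in $\mathcal C_i$. A simulated path touches $\mathcal C_i$ if $\xi\in\mathcal C_i$ at some time when $\tau\in(1/4,1/2)$. Since $\xi$ is constant at those times, each request touches at most one cube.

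Hence some $\mathcal C_i$ is left untouched with probability at least $1/2$. On that event, with the same random inputs, the algorithm receives the same answers in models $0$ and $i$ and returns the same number. The sum of its mean errors in these two models is thus at least $3/8$. One of them exceeds $1/6$, which proves (4.6).

**4)** Finally we choose the parameters. Let $A=\sqrt{NR}$, let $\vartheta\in(0,1)$ be small, and take

$$T=\frac{3N}4,\qquad \rho_j=\frac RN,\qquad k=\min\big(d-2,\lfloor\sqrt{R/N}\rfloor\big),\qquad K=\lceil e^{\vartheta A}\rceil.$$

We can choose $\psi_3$ so that $cN\le v\le CN$. Then $\Theta\ge\gamma\Lambda R/32$, while (4.4) gives

$$\log(4/P_i)\le C(\vartheta R+\sqrt R+N).$$

So (4.5) holds if $\vartheta$ is small and $C_0$ is large. Since $k\ge\frac13\min(d,\sqrt{R/N})$, we have $K^k\ge e^{\vartheta\Phi/3}$. As $\Phi\ge\sqrt{C_0}$, the factor $1/2$ in (4.6) is absorbed by increasing $C_0$. $\square$

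We can now state the result in the parameters of [6].

**Corollary 4.2** *Let $L\ge CN$, with $C$ large enough, and let $\Phi'$ be given by (1.3). Consider all pairs of a model and an observation $y$ with $\varepsilon(y)\ge e^{-L}$. For every $r\ge2$, some algorithm of cost $r$ has a mean error of at most $e^{C\Phi'}r^{-1/2}\log r$ on all these pairs. If $d\ge3$, every algorithm of cost less than $e^{c\Phi'}$ has a mean error greater than $1/6$ on one of them.*

**Proof.** By (2.1) and the Cauchy–Schwarz inequality, $\varepsilon(y)\ge e^{-L}$ implies $\|y\|\le C\sqrt{NL}$, so Theorem 3.1 applies.

Conversely, take $R=c\sqrt{NL}$ in part 4) above, with $c$ small. By (2.1), the observation used there satisfies $\log(1/\varepsilon(y))\le CR^2/N+CN\le L$ in every model. Moreover $R\ge C_0N$ when $L/N$ is large. $\square$

In particular, fix $\alpha>2$, and let $d\ge3$ and $L\ge CN$. The best constant $B_N$ for which an error bound $B_Nr^{-1/\alpha}$ is attainable on this class has a logarithm of order $\Phi'$, once $L/N$ is large enough in terms of $\alpha$.

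## 5 The constant in the exponent, and fixed models

In this section $d$ and $N$ are fixed, and constants may depend on them. Let $\ell^*$ be the essential supremum of $\ell$, and put

$$D(y)=\log\frac{\ell^*}{E(\ell)}.$$

Thus $e^{D(y)}$ is the mean number of exact signal paths that rejection sampling would need. We show that about $\exp\big(d\Lambda\sqrt{2ND(y)}\big)$ evaluations suffice, when $\|y\|$ is not too large in comparison. The procedure is deterministic and depends on a large number $s$.

- **Step 1:** Let $[x]$ be the rounding of $x$ to the lattice $d^{-1/2}e^{-s}\mathbb Z^d$, so that $|x-[x]|\le e^{-s}$. Evaluate the model at $[x]$ for all $|x|\le s^2$. This takes at most $(Cs^2e^s)^d$ evaluations.

- **Notation:** Let $\tilde X$ be the Euler scheme with $m=\lceil e^{3s}\rceil$ and coefficients $a([x])$, $b([x])$. Define $\tilde I_j$ and $\tilde\ell$ using $h([\tilde X_{\underline t}])$, except that $\tilde\ell=0$ if $|\tilde X|>s^2$ at some grid time. Put $\tilde f=f([\tilde X_N])$ and

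$$\beta_s=\exp\Big(-\frac{s^2}{2\Lambda^2N}+s^{9/5}\Big).$$

- **Step 2:** Let $\bar\ell$ be the smallest number such that $P(\tilde\ell>\bar\ell)\le\beta_s$. Return the ratio $\Pi_sf$ formed as in 2-1 from

$$z_f=E\big(\tilde f\min(\tilde\ell,\bar\ell)\big),\qquad z_1=E\min(\tilde\ell,\bar\ell).$$

These quantities are determined by the evaluations of Step 1. The truncation at $\bar\ell$ prevents the likelihood from favouring paths that exist only because of rounding errors.

**Proposition 5.1** *For all large $s$, uniformly over models satisfying (H) and over $\|y\|\le e^{\sqrt s}$,*

$$|\Pi_sf-\pi_Nf|\le C\big(e^{-\sqrt s}+\beta_se^{D(y)}\big).$$

**Proof.** Put $p=s/(\Lambda^2N)$ and

$$\Delta=|f(X_N)-\tilde f|+\sum_j|I_j-\tilde I_j|.$$

For large $s$, Lemma 2.1 b) applies to $X-\tilde X$ with $\eta=2e^{-s}$, and gives $\|\Delta\|_p\le Cpe^{-s/2}$. Therefore

$$P\big(\Delta>e^{-s^{3/4}}\big)\le\exp\Big(-\frac{s^2}{2\Lambda^2N}+Cs^{7/4}\Big).$$

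By Lemma 2.1 a) with exponent $s^3$, the probability that $|\tilde X|>s^2$ at some grid time is at most $Nme^{-s^3}$.

The function $\log\ell$ is $C(1+\|y\|)$-Lipschitz in $(I_1,\dots,I_N)$ on the set where all $|I_j|\le\Lambda$. So, outside an event of probability at most $\beta_s$,

$$|\tilde f-f(X_N)|\le e^{-\sqrt s},\qquad |\log\tilde\ell-\log\ell|\le e^{-\sqrt s}. \tag{5.1}$$

It follows that $\bar\ell\le2\ell^*$.

Outside an event of probability at most $2\beta_s$, we have both (5.1) and $\tilde\ell\le\bar\ell$. On that exceptional event, $\ell$ and $\min(\tilde\ell,\bar\ell)$ are at most $2\ell^*$. The errors of $z_f$ and $z_1$ are thus at most $C(e^{-\sqrt s}E(\ell)+\beta_s\ell^*)$, and (2.3) concludes the proof. $\square$

**Theorem 5.2** *Let $d\ge3$, $N\ge7$ and $\kappa=2\Lambda^{3/2}\gamma^{1/2}$. Then*

$$\kappa(d-2)\sqrt{N-6}\le\liminf_{R\to\infty}\frac{\log r^*(d,N,R)}{\sqrt R}\le\limsup_{R\to\infty}\frac{\log r^*(d,N,R)}{\sqrt R}\le\kappa d\sqrt N.$$

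**Proof.** Let $0<\vartheta<1$. By (2.2), $D(y)\le2\gamma\Lambda R+C$ when $\|y\|\le R$. Take $s=(1+\vartheta)\kappa\sqrt{NR}$, so that

$$\frac{s^2}{2\Lambda^2N}=(1+\vartheta)^2\,2\gamma\Lambda R.$$

The bound of Proposition 5.1 then tends to $0$ as $R\to\infty$. The cost is $e^{(d+o(1))s}$, and letting $\vartheta\to0$ gives the upper bound.

For the lower bound, use parts 1) to 3) of the proof of Theorem 4.1 with $k=d-2$, $T=N-3$, $\rho_N=R$ and $\rho_j=0$ for $j<N$. Then $\Theta=2\gamma\Lambda R$. We can take $\psi_3=1$ on an interval of length $N-6$, so that $v\ge\Lambda^2(N-6)$. Put

$$K=\big\lceil\exp\big((1-\vartheta)\sqrt{2v\Theta}\big)\big\rceil.$$

By (4.4), $\log(1/P_i)\le(1-\vartheta)^2\Theta+O(\sqrt R)$. So (4.5) holds for large $R$. Since $\sqrt{2v\Theta}\ge\kappa\sqrt{(N-6)R}$, the result follows from (4.6) on letting $\vartheta\to0$. $\square$

So far the difficult model has changed with $R$, whereas the constants in [6] may depend on the coefficients. The next result shows how much this freedom can gain.

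**Theorem 5.3** *a) For fixed $d$ and $N$, there is a family of algorithms $\hat\Pi^r$ of cost $r$ with the following property. For each model satisfying (H) there is a function $\omega(R)=o(\sqrt R)$ such that, with $r=\lfloor e^{\omega(R)}\rfloor$,*

$$\lim_{R\to\infty}\ \sup_{\|y\|\le R}|\hat\Pi^rf-\pi_Nf|=0.$$

*b) Let $d=3$ and $N=q=1$. Take any family of algorithms $\hat\Pi^r$ of cost $r$ and any nonnegative function $\omega(y)=o(\sqrt y)$. There is a model satisfying (H), with bounded derivatives of all orders, such that with $r=\lfloor e^{\omega(y)}\rfloor$,*

$$\limsup_{y\to+\infty}E|\hat\Pi^rf-\pi_1f|\ge\frac15.$$

**Proof.** **1)** For a), use $\Pi_s$ with the largest integer $s$ such that $(Cs^2e^s)^d\le r$. For small $r$, return $0$.

Fix a model. The law of $I=(I_1,\dots,I_N)$ has compact support. So for each $\vartheta>0$ there is $c_\vartheta>0$ such that $P(|I-z|<\vartheta)\ge c_\vartheta$ for every $z$ in that support. Taking for $z$ a point of the support where the likelihood is maximal, we get

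$$D_R:=\sup_{\|y\|\le R}D(y)\le C(1+R)\vartheta+\log(1/c_\vartheta).$$

Thus $D_R=o(R)$. Put $s(R)=2\Lambda\sqrt{ND_R}+\log^2R$. The bound of Proposition 5.1 applies for $s\ge s(R)$ and $\|y\|\le R$, and it tends to $0$ uniformly in this range. Hence $\omega(R)=2d\,s(R)$ has the required property.

**2)** For b), use (4.1) with $k=1$ and $T=3/4$, and put

$$h=\psi_4(\tau)\cos(\xi)\,g(w),\qquad f=f(w).$$

The functions $\psi_4$, $g$ and $f$ are smooth and $1$-Lipschitz, and are chosen as follows:

- $\psi_4$ is nonzero, has values in $[0,1]$, and is supported in $(3/4,1)$.
- $g$ has values in $[0,1]$, vanishes for $|w|\le1$, and equals $1$ for $|w|\ge3$.
- $f$ is odd, satisfies $|f|\le1/2$, and equals $1/2$ for $w\ge1$.

Then $I_1=c_4\cos(\xi)g(w_T)$, where $c_4=\int\psi_4$.

Let $2\le K_1<K_2<\cdots$ be integers to be chosen. Divide $[4^{-n},2\cdot4^{-n}]$ into $K_n$ intervals of length $l_n=4^{-n}/K_n$. Pick one of them, $J_n=[x_n,x_n+l_n]$, and a sign $s_n$, uniformly at random and independently for all $n$.

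Let $\chi$ be a smooth $1$-Lipschitz function with values in $[0,1]$, supported in $(0,1)$ and positive on $[1/4,3/4]$. Put

$$\nu(\xi)=\sum_{n\ge1}s_n\,l_n^{\,n}\,\chi\Big(\frac{\xi-x_n}{l_n}\Big).$$

The terms have disjoint supports, and the series converges uniformly together with each of its derivatives. So every outcome is a model satisfying (H), with bounded derivatives of all orders.

**3)** Fix an outcome. On the event $E_n=\{\xi\in J_n,\ |w_T|>1\}$ we have $f(X_1)=s_n/2$. By (4.2),

$$P(\xi\in J_n,\ |w_T|\ge3)\ge\exp(-b_n\log^2K_n),$$

where $b_n$ does not depend on the sequence $(K_j)$ or on the outcome. On this smaller event, $I_1\ge c_4\cos(2\cdot4^{-n})$.

Outside $E_n$, either $I_1\le c_4\cos(4\cdot4^{-n})$, or $\xi\in J_j$ for some $j>n$. The second case has probability at most $C/K_{n+1}$. Since $0\le I_1\le1$, the conditional probability of $E_n^c$ given $Y_1=y>0$ is at most

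$$C\exp(b_n\log^2K_n)\Big(e^{-b'_ny}+\frac{e^{\gamma y}}{K_{n+1}}\Big), \tag{5.2}$$

where $b'_n=\gamma c_4\big(\cos(2\cdot4^{-n})-\cos(4\cdot4^{-n})\big)>0$.

Take $y^{(n)}=b''_n\log^2K_n$, with $b''_n\ge1$ so large that the first term of (5.2) is at most $1/20$ for every value of $K_n\ge2$. Then choose the $K_n$ successively, so large that the second term is also at most $1/20$ at $y^{(n)}$, and that $e^{\omega(y^{(n)})}\le K_n/2$. The last condition can be met because $\omega(y)=o(\sqrt y)$.

For the observation $y^{(n)}$, we now have $s_n\,\pi_1f\ge2/5$ for every outcome.

**4)** We may assume that the outputs lie in $[-1,1]$. Fix $n$, the random input of the algorithm, and all $(J_j,s_j)$ with $j\ne n$. Run the algorithm for $y^{(n)}$ on the model from which the $n$-th term of $\nu$ has been removed.

With probability at least $1/2$ over the choice of $J_n$, no evaluation has its $\xi$-coordinate in the interior of $J_n$. In that case the output for the full model is the same for both values of $s_n$, and its error averaged over $s_n$ is at least $2/5$.

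The mean error at $y^{(n)}$, averaged over the outcomes, is therefore at least $1/5$. Errors are bounded by $2$, so by Fatou's lemma some outcome has $\limsup_nE|\hat\Pi^rf-\pi_1f|\ge1/5$. Since $y^{(n)}\to\infty$, this proves b). $\square$

## 6 Comments

**6-1)** The gain from $e^{CR}$ to $e^{Cd\sqrt{NR}}$ cannot be obtained by a finer analysis of the algorithm of [6].

Take $d=3$ and the model (4.1), (4.3), with $T$, $\psi_3$ and $y$ as in part 4) of the proof of Theorem 4.1. Let $\nu$ be the constant $e^{-\vartheta A}$. For small $\vartheta$ and large $R/N$, (4.2) and part 2) of that proof give $\pi_Nf\ge3/4$.

On the other hand, Lemma 2.1 b) gives $\|w^m_t\|_p\le e^{CNp-\vartheta A}$ for every Euler scheme. With $p=\vartheta A/(2CN)$, this yields $P(|w^m_t|>1/4)\le e^{-cR}$.

Until a simulated point has $|w|>1/4$, all weights in the algorithm of [6] are equal. The particle system then coincides with one that is resampled uniformly, in which every point has the law of the Euler scheme. So after $r$ simulations the output is at most $1/4$ with probability at least $1-re^{-cR}$. That algorithm therefore needs $e^{cR}$ simulations, whatever its stepsize.

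**6-2)** Some restriction on the initial law is needed for the bound $e^{Cd\sqrt{NR}}$. Let $d=1$ and $a=b=0$, and let $X_0$ be uniform on $\{4,8,\dots,4K\}$. Take $h=(f-\Lambda)\mathbf e$, with either $f=0$ or $f(x)=(1-|x-4i|)^+$ for some $i\le K$.

Parts 2) and 3) of the proof of Theorem 4.1 apply with $P_i=1/K$ and $\Theta=\gamma R$. With $K=\lfloor e^{\gamma R}/4\rfloor$, they give a cost of at least $e^{cR}$ for large $R$. Part 6) of the proof of Theorem 3.1 attains $e^{CR}$ for any initial law that can be simulated.

**6-3)** Our lower bounds concern the worst observation of a given size or likelihood, and the observations used are very unlikely under the model. They say nothing about the average cost when $y$ is drawn from the model. We have not determined the cost for $d=1$ or $2$, nor the exact limit in Theorem 5.2 for given $d$ and $N$. Cases A and C of [6] are not treated here.
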